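# Two-Sample Instrumental Variable Analyses with an Arbitrary Exposure Equation under Genetic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable (TSIV) estimators can be badly biased when the exposure equation is misspecified and the instruments have different distributions in the two samples. The known repairs require a correct model or overlapping populations. We show that neither is needed when the populations differ by *drift*: random perturbations that are independent across loci, have the same mean in both populations, and have variance at most $F$. We assume a linear outcome equation, bounded fourth moments, and an exposure regression that is shared by the populations but otherwise arbitrary. The $q$ instruments are valid, discrete and jointly strong, and form a Markov chain of fixed order whose unknown transition probabilities are bounded away from zero. With $n$ observations per sample, we determine the minimax error at a fixed confidence level for all $n$, $q$ and $F$, up to constant factors in the error and in $F$. In particular, if $F\to0$, the causal effect can be consistently estimated exactly when $q=o(n^2)$, whereas fixed differences of the same size can force $n$ to be exponential in $qF$. The rate is attained by extrapolating the instrument effects from both populations with Hermite's two-point rule. For bounded perturbations, we also quantify how large a departure from drift can be tolerated.

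## 1. Introduction

An instrumental variable (IV) analysis estimates the effect of an exposure on an outcome by comparing how the two respond to the instruments. These responses may be measured on different people (Angrist and Krueger, 1992). Such two-sample designs are routine in Mendelian randomization, where the instruments are genetic variants and the samples come from two association studies.

The two studies seldom sample the same population. Zhao, Wang, Spiller, Bowden and Small (2019) showed that this deprives TSIV analysis of a basic robustness property of one-sample analysis. If the exposure is nonlinear in the instruments, its best linear approximation changes with their distribution, and the usual estimators may even have the wrong sign. Against this "conspiracy" of misspecification and heterogeneity, they suggested matching the samples or fitting the exposure equation nonparametrically, and noted that the latter is difficult with many instruments. Matching fails there too. When $q$ independent variants each differ in frequency by about $\sqrt F$, the overlap of the populations is exponentially small in $qF$.

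This paper asks how accurately the causal effect can be estimated with no exposure model and no overlap. For worst-case populations it cannot be estimated at all (Section 3). But a major source of genetic differences between populations is random drift, which is blind to the exposure equation. We model drift by independent perturbations of the loci with equal means in the two populations (Section 2). Our main result is that the minimax squared error, with probability taken over drift and sampling, is

$$
r^2(n,q,F)=\min\Big\{1,\ \inf_{k\ge0}\Big[F^{2k+1}+\frac{n+q}{n^2}B_k(qF)\Big]\Big\},\qquad B_k(\lambda)=\sum_{i=0}^k\frac{\lambda^i}{i!},\tag{1}
$$

up to constant factors in $r$ and $F$. The result assumes a linear outcome equation, a shared exposure regression, bounded fourth moments, and valid, jointly strong Markov instruments with no rare values. It places no smoothness, sparsity or degree restriction on the exposure equation.

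The upper bound comes from a new class of estimators indexed by $k$ (Section 4). Linear TSIV estimators can have bias of order $\sqrt F$. Each increase in $k$ gains a further factor of order $F$, at a variance cost that is polynomial rather than exponential in $qF$. Section 5 proves that this trade-off cannot be improved. Section 6 lets the heterogeneity depend on the exposure equation, as it may under natural selection, and Section 7 discusses the limitations.

## 2. Background on TSIV analyses and drift

### 2.1 Problem setup

Superscripts $s\in\{a,b\}$ denote the sample. We observe $(\mathbf z_i^a,x_i^a)$ and $(\mathbf z_i^b,y_i^b)$ for $i=1,\dots,n$. Here $x$ is the exposure, $y$ is the outcome, and $\mathbf z\in\mathcal A^q$ lists the instruments at $q$ loci. The finite alphabet $\mathcal A$ has at least two letters. It may be $\{0,1,2\}$, or the set of genotypes of a short block.

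**Assumption 1** (Structural model). We have $x_i^s=f(\mathbf z_i^s,v_i^s)$ and $y_i^b=\beta x_i^b+u_i^b$. The noise variables are i.i.d. within each sample, independent between samples, and independent of the instruments and their random distributions. The function $m(\mathbf z)=\mathrm E f(\mathbf z,v^a)$ differs from $\mathrm E f(\mathbf z,v^b)$ by a constant.

The last condition follows from either of those used by Zhao et al. (2019), namely homogeneous noise or additive noise. It implies that the regression of $y^b$ on $\mathbf z$ is $\beta m(\mathbf z)$ plus a constant.

We allow linkage disequilibrium through a Markov chain of order $L\ge0$. The *context* of locus $j$ consists of the $L$ preceding letters, or fewer near the start. A *table* $T_j$ is a function of $z_j$ and its context, with one row per context and Euclidean norm $\|T_j\|$. It has at most $J=|\mathcal A|^{L+1}$ entries. A table is a *kernel* if its rows are probability vectors, and a *contrast* if its rows sum to zero. Kernels $K=(K_1,\dots,K_q)$ define the distribution $P_K(\mathbf z)=\prod_jK_j(\mathbf z)$.

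**Assumption 2** (Drift). Given random kernels $K^a,K^b$, the vectors $\mathbf z_i^s\sim P_{K^s}$ are independent. All kernel entries are at least $p_0$. The pairs $(K_j^a,K_j^b)$ are independent over $j$, they satisfy $\mathrm EK_j^a=\mathrm EK_j^b=:K_j^0$, and every entry has variance at most $F$.

Both allele frequencies and local correlations may thus differ between the populations, and $F$ plays the role of Wright's fixation index. Assumption 2 holds, for instance, if at each locus a fair coin assigns two given nearby kernels to the two populations. The kernels and their law are unknown. Write $P^0=P_{K^0}$. By independence, $\mathrm EP_{K^s}=P^0$.

**Assumption 3** (Moments and strength). We have $|\beta|\le M$. When $\mathbf z\sim P^0$, the variables $x^a$ and $y^b$ have fourth moments at most $M^4$, and some additive score $\ell(\mathbf z)=\sum_j\ell_j(z_j)$ with unit variance has covariance at least $1/M$ with $x^a$.

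We treat $\mathcal A$, $L$, $p_0\in(0,1/(4|\mathcal A|)]$, $M\ge30$ and a level $\alpha\in(0,1/4]$ as known and fixed. Positive constants $c,C$ depend only on them, never on $n,q,F$ or $k$, and may change from line to line.

**The estimation problem:** Find $R(n,q,F)$, the infimum of all $\delta$ such that some estimator satisfies $\mathrm P(|\hat\beta-\beta|\le\delta)\ge1-\alpha$ in every model obeying Assumptions 1–3. The probability is over both the drift and the sampling.

### 2.2 Literature review

*Heterogeneous samples.* Inoue and Solon (2010), Zhao et al. (2019) and Kasenally et al. (2026) study linear TSIV models, and Schur et al. (2026) study unpaired data with many instruments. Graham et al. (2016) and Shu and Tan (2018) give doubly robust estimators that tolerate a wrong exposure model, but require overlap and a correct sampling model. The term $q/n^2$ in (1) is the familiar cost of many instruments; compare Mikusheva and Sun (2022).

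*Lack of overlap.* D'Amour et al. (2021) explain why overlap is restrictive in high dimensions. It can be relaxed when the regression lies in a kernel space (Mou et al., 2023) or is a low-degree polynomial (Kalavasis et al., 2024). Orihara et al. (2026) use polynomial extrapolation under limited overlap.

*Random heterogeneity.* Random distribution shifts have been modeled by Jeong and Rothenhäusler (2024), and randomly perturbed product distributions by Kalai et al. (2009). Closest to our bias calculation, Barton and Turelli (2004) showed that, for independent haploid loci, interactions of order $d$ contribute to the drift variance of a trait mean with weight $F^d$. This is the noise-operator identity of Boolean analysis (O'Donnell, 2014). Legarra et al. (2021) expanded allele effects to first order across populations. Truncated likelihood ratios, which we use as weights, are a standard tool in high-dimensional testing (Kunisky et al., 2019). To our knowledge, the estimators and the minimax rate below are new.

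## 3. The conspiracy with many instruments

Our negative results share one design. Split $\mathcal A$ into two nonempty parts coded $\pm1$, and draw each letter uniformly within its part. The letters then carry no information beyond their codes, so we may write $z_j\in\{\pm1\}$. Let $F\le1/4$, $q'=q-1$ and $\boldsymbol\varepsilon\in\{\pm1\}^{q'}$. Take independent loci with

$$
\mathrm Ez_j^a=-\varepsilon_j\sqrt F,\quad \mathrm Ez_j^b=\varepsilon_j\sqrt F\quad(j\le q'),\qquad \mathrm Ez_q^s=0.\tag{2}
$$

Let $x=m(\mathbf z)+v$ and $y=\beta m(\mathbf z)+v'$, where $v,v'$ are independent standard normal variables. This is Assumption 1 with $u=v'-\beta v$.

First let $\boldsymbol\varepsilon$ be fixed. Compare the model $m=z_q$, $\beta=1$ with the model

$$
m=z_q\big(1+\mathbf 1\{\textstyle\sum_{j\le q'}\varepsilon_jz_j>0\}\big),\qquad\beta=1/2.
$$

They generate the same data if the indicator is zero throughout sample $a$ and one throughout sample $b$. Hoeffding's inequality therefore gives the following.

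**Proposition 1.** *For the fixed populations (2), there are two models with bounded $m$ and a strong instrument in both populations, one with $\beta=1$ and one with $\beta=1/2$, whose data distributions are within total variation distance $2ne^{-(q-1)F/2}$.*

Now let $\boldsymbol\varepsilon$ be uniformly random. Assumption 2 then holds and $P^0$ is uniform on the signs, although the populations are as far apart as before. Linear TSIV estimators remain biased. If $m=z_q(1+z_1)$, their estimand is $\beta(1+\varepsilon_1\sqrt F)/(1-\varepsilon_1\sqrt F)$ for every weighting matrix. We next remove this bias to any desired order.

## 4. Higher-order TSIV estimators under drift

### 4.1 First-stage effects

For a function $g$ on $\mathcal A^q$ and possibly complex tables $T=(T_1,\dots,T_q)$, put

$$
\Lambda_g(T)=\sum_{\mathbf z}g(\mathbf z)\prod_jT_j(\mathbf z).
$$

Let $\mathcal C$ be the Euclidean space of sequences $h=(h_1,\dots,h_q)$ of real contrasts. Its dimension is at most $Jq$. Define $\boldsymbol\gamma(T)$, in $\mathcal C$ or its complexification, by

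$$
\langle h,\boldsymbol\gamma(T)\rangle=[\theta]\,\Lambda_m(T+\theta h),\qquad h\in\mathcal C,
$$

where square brackets extract a coefficient of a polynomial. For independent binary instruments, $\boldsymbol\gamma(K)$ is proportional to the vector of marginal regression coefficients. If all rows of $T$ sum to one, then $\Lambda_1(T)=1$, so adding a constant to $m$ does not change $\boldsymbol\gamma(T)$.

Let $K$ consist of kernels with entries at least $p$. Then $\langle h,\boldsymbol\gamma(K)\rangle=\mathrm E_K(mS_h)$, where $S_h=\sum_jh_j(\mathbf z)/K_j(\mathbf z)$ is a sum of martingale differences. Every context has probability at least $p^L$, so

$$
p^L\|h\|^2\le\mathrm E_KS_h^2\le p^{-1}\|h\|^2,\qquad\text{and hence}\qquad\|\boldsymbol\gamma(K)\|^2\le p^{-1}\Lambda_{m^2}(K).\tag{3}
$$

By the Markov property, the $j$th martingale increment of the score $\ell$ under $P^0$ depends only on $z_j$ and its context. Thus $\ell-\mathrm E\ell=S_h$ for some $h\in\mathcal C$. Assumption 3 and (3) now yield

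$$
c\le\|\boldsymbol\gamma(K^0)\|\le C.\tag{4}
$$

### 4.2 Cancelling the effect of drift

Call a map *multi-affine* if it is affine in each table separately. When it is evaluated at independent centered tables, its homogeneous parts are orthogonal in $L^2$.

**Lemma 1.** *Let $\Phi$ be multi-affine with values in a Euclidean space, possibly complex. Let $\xi$ and $\xi'$ each be a sequence of independent centered tables. If $\mathrm E|\varphi(\xi_j)|^2\le\mathrm E|\varphi(\xi_j')|^2$ for all $j$ and all complex linear functionals $\varphi$, then $\mathrm E\|\Phi(\xi)\|^2\le\mathrm E\|\Phi(\xi')\|^2$.*

*Proof.* Take the sequences to be independent and replace one table at a time. Given the other tables, each coordinate of $\Phi$ has the form $\Phi_0+\varphi(\xi_j)$, with second moment $|\Phi_0|^2+\mathrm E|\varphi(\xi_j)|^2$. ∎

The idea is to compare the actual drift with an artificial drift of constant size. Let $\sigma=p_0/(2\sqrt J)$. Let $\zeta_j$ be independent contrasts whose coordinates in an orthonormal basis are independent and uniform on $\{\pm\sigma\}$. Then $K_j^0+\zeta_j$ is a kernel with entries at least $p_0/2$.

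Expand $\boldsymbol\gamma(K^0+\xi)=\sum_{d\ge0}G_d(\xi)$, with $G_d$ homogeneous of degree $d$. Orthogonality, (3) and multilinearity give

$$
\sum_d\mathrm E\|G_d(\zeta)\|^2=\mathrm E\|\boldsymbol\gamma(K^0+\zeta)\|^2\le\frac2{p_0}\mathrm E\Lambda_{m^2}(K^0+\zeta)=\frac2{p_0}\Lambda_{m^2}(K^0)\le C.\tag{5}
$$

Now join the populations by the path $K(t)=(1-t)K^a+tK^b$. Then $\boldsymbol\gamma(K(t))=\sum_d\phi_d(t)$, where $\phi_d(t)=G_d(K(t)-K^0)$ is a polynomial of degree at most $d$. For complex $|t|\le2$, the contrasts $K_j(t)-K_j^0$ are independent and centered, with mean squared norm at most $25JF$. Comparing them with $(25JF)^{1/2}\zeta_j/\sigma$ by Lemma 1, we obtain

$$
\mathrm E\|\phi_d(t)\|^2\le C(CF)^d,\qquad|t|\le2.\tag{6}
$$

The first-stage effects are therefore smooth along the path, however irregular $m$ is.

Let $w_{k,i}=\binom ki/\binom{2k}i\le2^{-i}$. Repeated integration by parts gives the two-point formula of Hermite (1878):

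$$
\sum_{i=0}^k\frac{w_{k,i}}{i!}\big\{(-1)^i\phi^{(i)}(1)-\phi^{(i)}(0)\big\}=\frac{(-1)^k}{(2k)!}\int_0^1t^k(1-t)^k\phi^{(2k+1)}(t)\,dt.\tag{7}
$$

Accordingly, put $D^a=K^b-K^a=-D^b$ and define the *corrected effects*

$$
\boldsymbol\gamma_k^s=\sum_{i=0}^kw_{k,i}\,[\tau^i]\,\boldsymbol\gamma(K^s+\tau D^s).
$$

By (7), the terms $\phi_d$ with $d\le2k$ contribute equally to $\boldsymbol\gamma_k^a$ and $\boldsymbol\gamma_k^b$. By Cauchy's formula on unit circles, every Taylor coefficient of $\phi_d$ at $0$ or $1$ obeys the bound (6). Summing geometric series of $L^2$ norms, we find that for $F$ below a constant and all $k$,

$$
\mathrm E\|\boldsymbol\gamma_k^a-\boldsymbol\gamma_k^b\|^2\le C(CF)^{2k+1},\qquad\mathrm E\|\boldsymbol\gamma_k^s-\boldsymbol\gamma(K^0)\|^2\le CF.\tag{8}
$$

### 4.3 Estimating the corrected effects

Let $N=\lfloor n/6\rfloor$. Take a pilot group and a main group, each of size $N$, from each sample. For every locus and context, list in order the letters of the pilot individuals who have that context. With $\nu=\lfloor p_0^{L+1}N/8\rfloor$, define two tables from these lists:

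- $\hat K_j^s$ contains the frequencies of the letters among the first $\nu$ entries.
- $\hat I_j^s$ contains, for each letter, the number of further entries read until that letter has appeared $\nu$ more times, divided by $\nu$.

The second is the inverse sampling estimate of $1/K_j^s$ (Haldane, 1945). Put $\hat D^a=\hat K^b-\hat K^a=-\hat D^b$, and define $\hat{\boldsymbol\gamma}_k\in\mathcal C$ by

$$
\langle h,\hat{\boldsymbol\gamma}_k\rangle=\sum_{i=0}^kw_{k,i}\,[\theta\tau^i]\,\frac1N\sum_{l\in\text{main}}x_l^a\,W(\mathbf z_l^a),\qquad W=\prod_j\big\{1+(\tau\hat D_j^a+\theta h_j)\hat I_j^a\big\}.\tag{9}
$$

Define $\hat{\boldsymbol\Gamma}_k$ in the same way, with $b$ and $y$ in place of $a$ and $x$. Using three disjoint thirds of the data, compute $\tilde{\boldsymbol\gamma}$ (a copy of $\hat{\boldsymbol\gamma}_0$), $\hat{\boldsymbol\gamma}_k$ and $\hat{\boldsymbol\Gamma}_k$. The *TSIV estimator of order $k$* is

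$$
\hat\beta_k=\frac{\langle\tilde{\boldsymbol\gamma},\hat{\boldsymbol\Gamma}_k\rangle}{\langle\tilde{\boldsymbol\gamma},\hat{\boldsymbol\gamma}_k\rangle},\quad\text{truncated to }[-M,M].
$$

We set it to zero if $\nu=0$, a list runs out, or the denominator vanishes.

For the rest of this subsection, condition on the kernels and let $n$ exceed a large constant. As in Billingsley (1961), we may generate the pilot groups from independent infinite i.i.d. lists, one for each population, locus and context, with each individual taking the next unused letter. We analyze the estimator that can read the infinite lists. By Chernoff's bound, each observed list has at least $4\nu/p_0$ entries and at most this many are needed, except on an event of total probability $Cqe^{-cn}$. Outside that event the two estimators coincide.

With infinite lists, the pilot tables are independent across loci and $\hat I_j^s$ is independent of $\hat D_j^s$. Each entry of $\hat I_j^s$ averages $\nu$ geometric variables, so it has mean $1/K_j^s$, bounded fourth moment and variance at most $C/n$. Hence $\mathrm E(x^aW)=\Lambda_m(K^a+\tau D^a+\theta h)$, and

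$$
\mathrm E\hat{\boldsymbol\gamma}_k=\boldsymbol\gamma_k^a,\qquad\mathrm E\hat{\boldsymbol\Gamma}_k=\beta\boldsymbol\gamma_k^b.\tag{10}
$$

Next we bound the variance, dropping the superscript $a$. Fix $\|h\|=1$, complex $|\theta|=1$ and $|\tau|\le1$. Write

$$
U_j=\tau\hat D_j+\theta h_j,\qquad\bar U_j=\mathrm EU_j,\qquad\omega_j^2=|\tau|^2(\|D_j\|^2+1/n)+\|h_j\|^2.
$$

Then $\omega_j\le C$ and $\mathrm E\|U_j\|^4\le C\omega_j^4$. Moreover $\sum_j\omega_j^2=1+|\tau|^2\lambda$, where $\lambda=\sum_j\|D_j\|^2+q/n$. The variance of the average in (9) has two parts.

*Variation from the main group.* The variables $U_j(\mathbf z)\hat I_j(\mathbf z)$ are martingale differences when $z_j$ and the lists at locus $j$ are revealed together. Since $|1+X|^4\le1+4\operatorname{Re}X+C(|X|^2+|X|^4)$, successive conditioning gives $\mathrm E|W|^4\le\exp(C\sum_j\omega_j^2)$. By Cauchy–Schwarz, the expected variance given the pilot is at most $Cn^{-1}\|x\|_4^2\exp(C\sum_j\omega_j^2)$.

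*Variation from the pilot.* The mean given the pilot is $\Lambda_m(K+\bar U+\xi)$, where

$$
\xi_j=(U_j-\bar U_j)+U_j(K_j\hat I_j-1).
$$

Both terms are centered. The first is a contrast with mean squared norm at most $C/n$, and the second is a table with mean squared norm at most $C\omega_j^2/n$.

Let $\eta_j$ be tables with independent entries uniform on $\{\pm\omega_j\}$, independent of each other and of $\zeta$. For $\kappa=c\sqrt n\ge1$ with $c$ small, $\kappa\xi_j$ is dominated by $\zeta_j+\eta_j$ in the sense of Lemma 1. Scaling $\xi$ by $\kappa$ multiplies each nonconstant homogeneous part by at least $\kappa$. Therefore

$$
\operatorname{Var}\Lambda_m(K+\bar U+\xi)\le\kappa^{-2}\,\mathrm E|\Lambda_m(K+\bar U+\kappa\xi)|^2\le\kappa^{-2}\,\mathrm E|\Lambda_m(K+\zeta+\bar U+\eta)|^2.
$$

The tables $K_j'=K_j+\zeta_j$ are kernels with entries at least $p_0/2$, so Cauchy–Schwarz gives

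$$
|\Lambda_m(K'+\bar U+\eta)|^2\le\Lambda_{m^2}(K')\cdot\mathrm E_{K'}\prod_j\Big|1+\frac{\bar U_j+\eta_j}{K_j'}\Big|^2.
$$

Given $\zeta$, the ratios are martingale differences in $(z_j,\eta_j)$, bounded by $C\omega_j$. The average of the last factor over $\eta$ is thus at most $\exp(C\sum_j\omega_j^2)$. The average of the first factor over $\zeta$ is $\Lambda_{m^2}(K)\le\|x\|_4^2$. So this part obeys the same bound as the previous one.

By Cauchy's formula, the coefficient of $\theta\tau^i$ has variance at most

$$
Cn^{-1}\|x\|_4^2\inf_{0<t\le1}t^{-i}e^{C_1\lambda t},
$$

where $t=|\tau|^2$ and $C_1$ is a constant. For $i=0$ the infimum is one. For $1\le i\le\lambda$, the choice $t=i/\lambda$ bounds it by $(e^{C_1}\lambda)^i/i!$. For $i>\lambda$, the choice $t=1$ bounds it by $e^{C_1}(e^{C_1}\lambda)^{i_0}/i_0!$ with $i_0=\lfloor\lambda\rfloor<i$. Since $\sum_iw_{k,i}\le2$, we conclude that

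$$
\operatorname{Var}\langle h,\hat{\boldsymbol\gamma}_k\rangle\le Cn^{-1}\|h\|^2\,\|x\|_4^2\,B_k(C\lambda)\qquad\text{for all }h\in\mathcal C.\tag{11}
$$

The same argument applies to $\hat{\boldsymbol\Gamma}_k$.

### 4.4 Error of the estimator

Let $F$ be below a small constant. By (8), Assumption 3 and Markov's inequality, the kernels satisfy the following with probability at least $1-\alpha/3$:

$$
\begin{gathered}
\|\boldsymbol\gamma_k^a-\boldsymbol\gamma_k^b\|^2\le C(CF)^{2k+1},\qquad\max_{l\in\{0,k\}}\|\boldsymbol\gamma_l^a-\boldsymbol\gamma(K^0)\|^2\le CF,\\
\lambda\le Cq(F+1/n),\qquad\|x^a\|_4+\|y^b\|_4\le C.
\end{gathered}\tag{12}
$$

Condition on such kernels, and put $\delta^2=(CF)^{2k+1}+(n+q)n^{-2}B_k(Cq(F+1/n))$. Applying (11) with $k=0$ gives

$$
\mathrm E\|\tilde{\boldsymbol\gamma}\|^2\le C(1+q/n),\qquad\mathrm E\langle\tilde{\boldsymbol\gamma},h\rangle^2\le C\|h\|^2\quad\text{for fixed }h.
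$$

The three estimates are independent, so (10)–(12) imply

$$
\mathrm E\langle\tilde{\boldsymbol\gamma},\hat{\boldsymbol\Gamma}_k-\beta\hat{\boldsymbol\gamma}_k\rangle^2\le C\delta^2,\qquad\operatorname{Var}\langle\tilde{\boldsymbol\gamma},\hat{\boldsymbol\gamma}_k\rangle\le C\delta^2.
$$

The denominator has mean $\langle\boldsymbol\gamma_0^a,\boldsymbol\gamma_k^a\rangle\ge c$ by (4) and (12). If $\delta$ is small, Chebyshev's inequality gives $|\hat\beta_k-\beta|\le C\delta$ with conditional probability at least $1-\alpha/3$. Small $\delta$ also forces $n$ to be large and $q\le n^2$, so the lists run out with probability at most $\alpha/3$. If $\delta$ or $F$ is not small, truncation gives the same bound after enlarging $C$. This proves our first theorem.

**Theorem 1.** *Under Assumptions 1–3, for every $n$, $q$, $F$ and $k\ge0$, with probability at least $1-\alpha$,*

$$
(\hat\beta_k-\beta)^2\le C\Big\{(CF)^{2k+1}+\frac{n+q}{n^2}B_k\big(Cq(F+1/n)\big)\Big\}.
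$$

**Remark 1.** For $k=0$ this is a split-sample estimator in the spirit of Angrist and Krueger (1995). For $k=1$, each phenotype is multiplied by an affine function of a leave-one-locus-out ancestry score before the associations are computed. In general the weights are combinations of elementary symmetric polynomials, and $\hat\beta_k$ takes $O(nq(k+1))$ arithmetic operations.

**Remark 2.** Suppose heterogeneous noise makes the two exposure regressions differ by a function with standard deviation $\eta$ under $P^0$. Applying (5) and (6) to the centered difference shows that Theorem 1 holds with an additional term $C\eta^2$.

## 5. Optimality of the higher-order estimators

We use the method of two mixtures (Tsybakov, 2009). Consider two priors, concentrated on effects $\beta_0$ and $\beta_1$, each giving mass at least $0.95$ to admissible models. If their data distributions are within total variation distance $0.4$, then $R\ge|\beta_0-\beta_1|/2$. Otherwise two disjoint events would each have probability at least $0.95\cdot0.75>0.7$ under the respective mixtures.

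### 5.1 Homogeneous populations

Use the design (2) with $F=0$, and compare $\beta=1$ with $\beta=1-\delta$. If $q\le n$, take $m=z_q$. The distance is at most $\delta\sqrt n/2$, so $\delta=0.8/\sqrt n$ is allowed.

If $q>n$, take $m=\mathbf g^T\mathbf z$ with $\mathbf g\sim\mathrm N(0,\mathbf I/q)$, and give $v'$ variance $2-\beta^2$. Assumption 3 holds when $1/30\le\|\mathbf g\|\le10$, which has probability above $0.95$. Given the instruments, the $2n$ responses are centered Gaussian. The two covariance matrices dominate $\mathbf I$ and have equal diagonals, and their other entries differ by at most $2\delta|\mathbf z_i^T\mathbf z_l|/q$.

For covariance matrices that dominate $\mathbf I$, the Kullback–Leibler divergence is at most half the squared Frobenius distance. Its mean is thus at most $8\delta^2n^2/q$. Pinsker's inequality allows $\delta=\min\{1,\sqrt q/(5n)\}$. Together, the two cases give, for every $F$,

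$$
R^2\ge c\min\{1,(n+q)/n^2\}.\tag{13}
$$

### 5.2 A polynomial that separates the populations

Use (2) with uniform $\boldsymbol\varepsilon$ and $0<F\le1/4$, and suppose $4(k+1)\le qF$. We replace the indicator of Proposition 1 by a polynomial of low degree. Let

$$
p(t)=\sum_dp_dt^d=\int_0^t(1-u^2)^k\,du\Big/\int_0^1(1-u^2)^k\,du.
$$

It has degree $2k+1$, satisfies $p(\pm1)=\pm1$, and has its first $k$ derivatives equal to zero at $\pm1$. The denominator is at least $1/(k+1)$, so $|p|\le A:=2\cdot10^k$ on the disc $|t|\le2$. Hence $|p_d|\le A2^{-d}$, and the Taylor coefficients at $\pm1$ are at most $A$ in absolute value.

Put $t_j=\varepsilon_jz_j/\sqrt F$. With $S$ ranging over subsets of $\{1,\dots,q'\}$, define

$$
\chi(\mathbf z)=\sum_dp_d\binom{q'}d^{-1}\sum_{|S|=d}\prod_{j\in S}t_j=\sum_i\frac{p^{(i)}(1)}{i!}\binom{q'}i^{-1}\sum_{|S|=i}\prod_{j\in S}(t_j-1).
$$

The two expressions agree because both are symmetric and multi-affine, and both equal $p(t)$ when all $t_j=t$.

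In population $b$, the $t_j$ are independent with mean $1$ and variance at most $1/F$. In population $a$ their mean is $-1$, and $p$ is odd. Orthogonality gives

$$
\mathcal E:=\mathrm E_b(\chi-1)^2=\mathrm E_a(\chi+1)^2\le\sum_{i=k+1}^{2k+1}\frac{A^2}{\binom{q'}iF^i}\le A^2(k+1)\Big(\frac{4(k+1)}{qF}\Big)^{k+1},\tag{14}
$$

where the last step uses $\binom{q'}i\ge(q'/i)^i$ and $q'\ge q/2$.

### 5.3 Hiding the polynomial in the exposure equation

The function $\chi$ depends on the drift, so an admissible $m$ cannot use it. However, a small multiple of $\chi$ can be absorbed into a random function drawn independently of the drift. For independent standard normal $g_S$, let

$$
g(\mathbf z)=\sum_{d=0}^{2k+1}2^{-(d+1)/2}\binom{q'}d^{-1/2}\sum_{|S|=d}g_S\prod_{j\in S}z_j.
$$

At each $\mathbf z$ this is a centered Gaussian variable with variance at most one. Consider three data distributions:

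| | $m$ | $\beta$ |
|---|---|---|
| $Q_0$ | $z_qe^{g}$ | $1$ |
| $Q_1$ | $z_qe^{g}$ | $e^{-2\delta}$ |
| $Q_1'$ | $z_qe^{g+\delta(\chi+1)}$ | $e^{-2\delta}$ |

The first two priors are admissible with probability at least $0.98$. Indeed, Markov's inequality gives $\mathrm E_{P^0}e^{4g}\le100e^8$ with probability at least $0.99$, and then the fourth moments are below $30^4$. By Jensen's inequality, the covariance of $x$ and $z_q$ under $P^0$ is at least $\exp(g_\emptyset/\sqrt2)$, which exceeds $e^{-2}$ with probability at least $0.99$.

Given $\boldsymbol\varepsilon$, adding $\delta(\chi+1)$ to $g$ translates the vector $(g_S)$ by a vector of squared length

$$
\delta^2\Big(2+\sum_{d\ge1}2^{d+1}p_d^2F^{-d}\Big)\le4A^2\delta^2F^{-(2k+1)}.\tag{15}
$$

Translating a standard Gaussian vector moves its law by at most half the translation length in total variation. So $\mathrm{TV}(Q_1,Q_1')\le A\delta F^{-k-1/2}$.

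To compare $Q_0$ with $Q_1'$, use the same $\boldsymbol\varepsilon$, $g$ and instruments in both. The means of the $i$th response differ by $e^{g(\mathbf z_i)}|e^{\Delta_i}-1|$, where $\Delta_i=\delta(\chi(\mathbf z_i)+1)$ in sample $a$ and $\Delta_i=\delta(\chi(\mathbf z_i)-1)$ in sample $b$.

Let $V=\sum_i\Delta_i^2$. If $V\le1$, then $|e^{\Delta_i}-1|\le2|\Delta_i|$, and the conditional distance is at most $(\sum_ie^{2g(\mathbf z_i)}\Delta_i^2)^{1/2}$. Its average over $g$ is at most $e\sqrt V$. That bound is trivial when $V>1$. Hence

$$
\mathrm{TV}(Q_0,Q_1')\le e\,\delta\sqrt{2n\mathcal E}.\tag{16}
$$

Choose $\delta=\frac15\min\{F^{k+1/2}/A,\ (2e^2n\mathcal E)^{-1/2}\}$. Then $\mathrm{TV}(Q_0,Q_1)\le0.4$, so $R\ge(1-e^{-2\delta})/2\ge\delta/2$. By (14) and $i^i\le e^ii!$, there is an absolute constant $c_1\in(0,1/4]$ such that

$$
R^2\ge\min\Big\{(c_1F)^{2k+1},\ \frac{a_{k+1}}n\Big\}\quad\text{if }4(k+1)\le qF,\qquad\text{where }a_i=\frac{(c_1qF)^i}{i!}.\tag{17}
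$$

### 5.4 The minimax rate

Let $F'=c_1F/2$, so that $B_k(qF')\le2\max_{i\le k}a_i$. The sequence $a_i$ increases up to $k_*=\lfloor c_1qF\rfloor$ and decreases afterwards, and (17) applies to every index below $k_*$. Let $k$ be the first index below $k_*$ with $(c_1F)^{2k+1}\le a_{k+1}/n$, or let $k=k_*$ if there is none.

We have $R^2\ge ca_k/n$. This follows from (13) if $k=0$, and from (17) at $k-1$ otherwise. If $k<k_*$, then (17) also gives $R^2\ge(F')^{2k+1}$. If $k=k_*$, then $R^2\ge cB_l(qF')/n$ for every $l$, and we let $l\to\infty$. In both cases,

$$
R^2\ge c\inf_l\{(F')^{2l+1}+B_l(qF')/n\}.
$$

For $q\le n$, this is at least $cr^2(n,q,F')$. For $q>n$, the infimum is at least $F'$. Combining this with (13) and using the term $k=0$ of (1) gives the same conclusion. The case $F=0$ is (13). The case $F>1/4$ follows from the bound at $F/4$, because $R$ is nondecreasing in $F$.

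For the reverse inequality, apply Theorem 1 with a nearly optimal $k$ if $F\ge1/n$, and with $k=0$ if $F<1/n$. We have established the main result.

**Theorem 2.** *For the model defined by Assumptions 1–3, and for all $n\ge1$, $q\ge1$ and $0\le F\le1$,*

$$
c\,r(n,q,cF)\le R(n,q,F)\le C\,r(n,q,CF),
$$

*where $r$ is given by (1). The upper bound is attained by $\hat\beta_k$ for some $k$ determined by $n$, $q$, $F$ and the fixed constants.*

Several regimes can be read from (1). When $q\ge n$, every term with $k\ge1$ exceeds $F$. When $qF$ grows as a power of $n$, only boundedly many $k$ matter.

**Corollary 1.** *In the setting of Theorem 2:*

1. *If $n\to\infty$ and $F\to0$, then $R\to0$ if and only if $q=o(n^2)$.*
2. *If $q\ge n$, then $R^2\asymp\min\{1,F+q/n^2\}$, and $\hat\beta_0$ attains this rate.*
3. *If $q\asymp n^\mu$ and $F\asymp n^{-\rho}$ with $0<\rho<\mu\le1$, then $R^2\asymp\min_k\{n^{-(2k+1)\rho}+n^{k(\mu-\rho)-1}\}$.*
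4. *If $F$ is fixed and below a constant, any fixed accuracy is achieved with $n$ polynomial in $q$.*

For example, let $q\asymp n^{1/4}$ and $F\asymp n^{-1/8}$. Fixed heterogeneity makes consistent estimation impossible. Under drift, linear TSIV estimators can have bias of order $n^{-1/16}$, while $\hat\beta_2$ attains the optimal error $n^{-5/16}$.

## 6. Relaxing the drift assumption

Selection on the exposure can align the population differences with $m$. We measure such departures by their divergence from drift, as Hledík et al. (2022) do for the information accumulated by selection.

**Assumption 4** (Limited departure from drift). The kernels have an arbitrary law $\pi$ with $\mathrm{KL}(\pi\|\pi_0)\le H$. Here $\pi_0$ satisfies Assumption 2 and defines $K^0$, and under $\pi_0$ all entries of $K^s-K^0$ are bounded by $\sqrt F$. Sampling given the kernels is as before, and under $\pi$ the observed $x^a$ and $y^b$ have fourth moments at most $M^4$.

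Section 4.3 was conditional on the kernels, so only (12) needs attention. Its last two bounds follow directly from Assumption 4. For the first two we use an inequality of Ricard and Xu (2016): if $p\ge2$ and complex $X,Y\in L^p$ satisfy $\mathrm E(Y\mid X)=0$, then

$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.
$$

Let $\xi_j$ be independent centered contrasts with $\|\xi_j\|\le\omega$. Write a scalar multi-affine function as $\Phi=\Phi_0+\sum_l\xi_{ql}\Phi_l$, using orthonormal coordinates for the last contrast. The inequality, with those of Cauchy–Schwarz and Minkowski, gives

$$
\|\Phi\|_p^2\le\|\Phi_0\|_p^2+p\omega^2\sum_l\|\Phi_l\|_p^2.
$$

By induction, $\|\Phi\|_p^2$ is at most the sum of the squared coefficients of $\Phi$, with weight $(p\omega^2)^d$ in degree $d$. By (5), the squared coefficients of all coordinates of $G_d$ sum to at most $C\sigma^{-2d}$. Minkowski's inequality then shows that (6) and (8) hold for squared $L^p(\pi_0)$ norms with $pF$ in place of $F$, provided $pF$ is small.

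Each of the three norms in the first line of (12) exceeds $e$ times its $L^p$ bound with $\pi_0$-probability at most $e^{-p}$. By the data processing inequality, such an event has $\pi$-probability at most $(H+\log2)/p$. Taking $p=C(1+H)$ establishes (12) with $(1+H)F$ in its first line. The rest of Section 4.4 is unchanged.

For a converse, let $F\le1/4$ and $qF\ge n$. The admissible models of Section 5 satisfy Assumption 4, so the lower bound $c\min\{1,F+q/n^2\}$ persists. Next take $k=0$ and $\delta=\min\{1,\sqrt{HF}\}/100$ in the construction of Section 5.3. Then $\chi$ is the average of the $t_j$, so $\mathcal E\le1/(q'F)\le2/n$. By (16), $\mathrm{TV}(Q_0,Q_1')<0.4$.

Regard $Q_1'$ as a mixture over $g'=g+\delta(\chi+1)$, with $\pi$ induced by the conditional law of $\boldsymbol\varepsilon$ given $g'$. It remains to check admissibility.

- The mean of $\mathrm{KL}(\pi\|\pi_0)$ is the mutual information between $\boldsymbol\varepsilon$ and $g'$. It is at most half of (15), hence at most $8\delta^2/F\le H/1000$.
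- Given $\boldsymbol\varepsilon$, in either population and under $P^0$, the variable $\chi$ has mean in $[-1,1]$ and is sub-Gaussian with variance factor at most $2$. Thus $\mathrm Ee^{4g'}\le1.1e^8$ in all three cases, and each moment condition fails with prior probability at most $0.01$.
- The constant term of $g'$ is at least that of $g$, so the strength bound is unchanged.

The admissible prior mass is therefore at least $0.95$, and the minimax error is at least $\delta/2$. This gives our last result.

**Theorem 3.** *Under Assumptions 1, 3 and 4, the bound of Theorem 1 holds with $(CF)^{2k+1}$ replaced by $\{C(1+H)F\}^{2k+1}$. If $F\le1/4$ and $qF\ge n$, the minimax squared error in this model is of order*

$$
\min\{1,\ (1+H)F+q/n^2\},
$$

*and $\hat\beta_0$ attains it.*

When $F\to0$ and $q=o(n^2)$, a conspiracy can thus prevent consistency only by moving the populations a divergence of order at least $1/F$ away from drift. When $qF\ge n$, that order is enough.

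## 7. Summary and discussion

We have determined how accurately a TSIV analysis can estimate a causal effect when the exposure equation is arbitrary and the populations differ by drift. Three conclusions follow under our assumptions.

1. Lack of overlap does not by itself make a correct exposure model necessary. The exponential sample size of Proposition 1 requires the heterogeneity to be aligned with the exposure equation.
2. With at least as many instruments as observations, the uncorrected estimator $\hat\beta_0$ is already rate-optimal, and an error of order $\sqrt F$ is unavoidable.
3. With more observations, the bias can be reduced in steps of $F$, and the resulting rates are optimal.

The model is an idealization. It assumes valid instruments, a constant causal effect, and independent drift across loci or blocks. Equality of the mean kernels is natural for populations with similar histories, but it fails for diploid genotypes when one population has lost more heterozygosity than the other. The constants depend on $|\mathcal A|$, $L$ and $p_0$ and have not been optimized, and we have not studied the estimators numerically. The exact rate under Assumption 4 remains open when $qF<n$.
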